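\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\Hi}{{\cal H}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pf}{\noindent\textbf{Proof.\ }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{\bf Uncomputability of the Optimal $\Hi$ Norm over a Single Unrestricted Gain for Systems with Incommensurate Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

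\begin{abstract}
This paper is about minimizing the $\Hi$ norm of a retarded time-delay system over one real feedback gain, on which no bound is imposed. The plant has one control input and one measurement, state delays $1$ and $\sqrt2$, measurement delay $1+\sqrt2$, and matrices over $\Q(\sqrt2)$. Without delays the problem is solvable by elimination. With delays the norm is still computable at every rational stabilizing gain. We prove that the existence of a stabilizing gain is nevertheless undecidable, already in one fixed, very large state dimension. We also show that the positive numbers which occur as optimal norms are exactly the upper semicomputable ones. Thus the optimal norm of a single plant can be an uncomputable number. Moreover, no algorithm approximates the optimum within any fixed factor for all such plants, even when it is given a stabilizing gain. In the proof, the possible crossing frequencies form a planar lattice, each lattice point rules out an interval of gains, and the remaining gains encode the solutions of a Diophantine equation.
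\end{abstract}

\section{Introduction}

A design tool evaluates $\Hi$ norms in order to compare controllers. The number it is ultimately asked for is the smallest norm that a given family of controllers can reach.

For a delay-free system, the norm is found by testing Hamiltonian matrices for imaginary eigenvalues \cite{byers,bbk}. Gumussoy and Michiels \cite{gm,mg} carried this test over to retarded systems with arbitrary delays. The matrix becomes an operator, but at each admissible level only finitely many of its eigenvalues are imaginary. They then used their method inside a local optimization of fixed-order controllers \cite{gmfixed}. This raises the question whether the global optimum can be computed as well.

Without delays it can, by quantifier elimination, as was first exploited for stabilization in \cite{abj}. Static output feedback stabilization has recently been proved NP-hard \cite{lofberg,ahmadi,barkai} and complete for the existential theory of the reals \cite{liu}. These results need a growing number of gains, since for a fixed number the problem is solvable in polynomial time \cite{liu}. For systems with constant delays, the closest published lower bound we know is the NP-hardness of delay-independent and robust stability \cite{toker}. Undecidability is known for switched and nonlinear systems \cite{bt,korda}.

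We show that for linear time-invariant systems with incommensurate delays the answer is negative for the smallest family there is, namely proportional control. The plant is
\begin{equation}\label{plant}
\begin{aligned}
\dot x(t)&=A_0x(t)+A_1x(t-1)+A_2x(t-\sqrt2)+Bu(t),\\
y(t)&=C_0x(t)+C_1x(t-\tau)+w(t),\qquad z(t)=Cx(t),
\end{aligned}
\end{equation}
where $\tau=1+\sqrt2$, the signals $u,y,w,z$ are scalar, and all matrix entries lie in $\K=\Q(\sqrt2)$. The feedback $u=-ky$, $k\in\R$, gives the transfer function from $w$ to $z$
\[
G_k(s)=-kC\left(sI-A_0+kBC_0-A_1e^{-s}-A_2e^{-\sqrt2s}+kBC_1e^{-\tau s}\right)^{-1}B .
\]
This is a system of the class treated in \cite{gm}, with three delays. The gain $k$ is \emph{stabilizing} if the matrix in parentheses is invertible for $\Re s\geq0$, which is equivalent to exponential stability of the loop \cite{hale}. The optimal norm is
\[
\gamma^*=\inf\{\|G_k\|_{\Hi}:\ k\in\R\mbox{ is stabilizing}\}.
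\]

Section~\ref{sec:main} states the main theorem, which identifies $\gamma^*$ with the value of an arbitrary recursively enumerable minimization problem, and draws the consequences.

Section~\ref{sec:lattice} turns a Diophantine equation into a condition on one real number: certain moving cosets of a planar lattice must avoid certain bands. The idea of storing several unknowns in the phases of rapidly growing powers of one variable is due to Richardson \cite{richardson}; see also \cite{laczkovich}. Those constructions nest one sine inside another, which a characteristic function cannot do. We replace the nesting by the fact that stability imposes a condition at \emph{every} crossing frequency.

Section~\ref{sec:analytic} merges all bands into one inequality that is quadratic in the inverse gain, and Section~\ref{sec:real} realizes this inequality by a plant. Separate tests act at separate frequencies, as in the delay-free reductions of \cite{ahmadi,liu}, but here the frequencies move with the gain. Sections~\ref{sec:ex} and~\ref{sec:conc} contain an example and conclusions, and the longer proofs are in the Appendix.

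\medskip
\noindent\textbf{Notation:}\\[1mm]
\begin{tabular}{rl}
$\N$: & the positive integers,\\
$j$: & the imaginary unit,\\
$\Re s$: & the real part of $s$,\\
r.e.: & recursively enumerable,\\
$f\asymp g$: & $f=O(g)$ and $g=O(f)$.
\end{tabular}

\section{One-Parameter $\Hi$ Problem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $S\subset\N^3$ be an r.e.\ set of triples $(n_1,n_2,a)$ with $n_1\geq n_2$. There are matrices $A_0$, $A_1$, $A_2$, $B$, $C$, $C_1$, $C_{00}$, $C_{01}$, $C_{02}$ over $\K$ with the following property. For every $a\in\N$, the plant (\ref{plant}) with
\[
C_0=C_{00}+a^{-1}C_{01}+a^{-2}C_{02}
\]
has a stabilizing gain if and only if $S$ contains a triple $(n_1,n_2,a)$, and in that case
\[
\gamma^*=\inf\left\{(n_1/n_2)^2:\ (n_1,n_2,a)\in S\right\}.
\]
\end{theorem}

The proof is completed in Section~\ref{sec:real}.

For a given rational $k$ and a rational $\gamma>0$, the statement ``$k$ is stabilizing and $\|G_k\|_{\Hi}<\gamma$'' can be confirmed in finite time whenever it is true. Indeed, norm estimates give a computable radius beyond which the closed right half-plane contains no characteristic root and $|G_k|<\gamma$. Inside this radius, the strict inequalities can be confirmed on a sufficiently fine grid. The same estimates compute the norm to any accuracy. The statement is also an open condition on $k$, so it suffices to search over rational gains.

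\begin{corollary}\label{cor:undec}
In some fixed state dimension, it is undecidable whether a plant (\ref{plant}) has a stabilizing gain. For every $c>1$ there is no algorithm which, given a plant (\ref{plant}) and a rational stabilizing gain, returns a number in $[\gamma^*/c,\,c\gamma^*]$.
\end{corollary}

\pf Let $\mathcal K\subset\N$ be r.e.\ and undecidable. The first claim follows from $S=\{(1,1,a):a\in\mathcal K\}$. For the second, fix an integer $c'>c$ and add all triples $(c',1,a)$, $a\in\N$. Every plant is then stabilizable, so a stabilizing gain can be found by search. We have $\gamma^*=1$ for $a\in\mathcal K$ and $\gamma^*=c'^2>c^2$ otherwise. \epf

A real number is \emph{upper semicomputable} if the set of larger rationals is r.e.

\begin{corollary}\label{cor:values}
A number $\gamma\in(0,\infty)$ is the optimal norm of some plant (\ref{plant}) if and only if it is upper semicomputable.
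\end{corollary}

\pf The search described above enumerates the rationals larger than $\gamma^*$. Conversely, after scaling $C$ by a rational number we may assume $\gamma\geq1$. Then take $S=\{(n_1,n_2,1):(n_1/n_2)^2>\gamma\}$. \epf

\section{Lattice Avoidance Problem}\label{sec:lattice}

Fix $S$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat} and the four squares theorem, there is an integer polynomial $F(n_1,\ldots,n_m)$ of degree $d\geq1$ such that the projection of its integer zeros on the first three coordinates is exactly $S$. Let $\tilde F(\xi_0,\ldots,\xi_m)$ be its homogenization, so that $\tilde F(1,n)=F(n)$.

The identity $4\ell\ell'=(\ell+\ell')^2-(\ell-\ell')^2$ reduces products to squares. Hence there are further variables $\xi_{m+1},\ldots,\xi_{m'}$, integer linear forms $\ell_l(\xi_0,\ldots,\xi_{l-1})$ and an integer linear form $\ell_F$ such that
\begin{equation}\label{circuit}
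\xi_l=\ell_l(\xi)^2\ \ (m<l\leq m')\quad\Longrightarrow\quad \ell_F(\xi)=4^{d-1}\tilde F(\xi_0,\ldots,\xi_m).
\end{equation}
Put
\[
N=4d+14,\qquad b=3N,\qquad E=12b(m'+1)+8Nb .
\]
Besides $a\in\N$ we use a parameter $\theta\in[0,2]$, which will be the inverse of a level for the norm. Unless stated otherwise, constants do not depend on $a$ or $\theta$.

Define
\[
L=\{2\pi(\mu_1+\mu_2\sqrt2,\ \mu_1-\mu_2\sqrt2):\ \mu_1,\mu_2\in\Z\},\qquad g_\lambda(p,q)=(p/\lambda,\lambda q),
\]
and let $\alpha=3+2\sqrt2$. We need three standard facts.
\begin{itemize}
\item[(L1)] $(p,q)\in L$ if and only if $p-q\in\Pi_-\Z$ and $p+q\in\Pi_+\Z$, where $\Pi_-=4\sqrt2\pi=17.77\ldots$ and $\Pi_+=4\pi=12.56\ldots$. The covolume of $L$ is $8\sqrt2\pi^2<112$.
\item[(L2)] $g_\alpha L=L$. At a nonzero point of $L$, the product $pq$ is a nonzero multiple of $4\pi^2$. It equals $4\pi^2$ only at the points $\pm2\pi(\alpha^l,\alpha^{-l})$, $l\in\Z$ (Pell's equation).
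\item[(L3)] Every axis-parallel rectangle whose area exceeds an absolute constant meets $L$. Indeed, a power of $g_\alpha$ makes its sides comparable.
\end{itemize}

For small $\delta>0$ let $L_\delta=g_{\delta^{-b}}L$ and
\[
v_*=(\delta^{-E},\delta),\qquad v_l^+=(\delta^{-6b(2l+1)},0),\qquad v_l^-=(\delta^{-6b(2l+2)},0)\qquad(0\leq l\leq m').
\]
To each of these vectors $v$ we attach the coset $o=L_\delta-g_{\delta^{-b}}v$. This defines $o_*$ and $o_l^\pm$ in the group $\R^2/L_\delta$. For integer linear forms $\ell,\ell'$ in $\xi_0,\ldots,\xi_{m'}$ write
\[
[\ell,\ell']=\ell(o^++o^-)+\ell'(o^+-o^-).
\]
The intended situation is $L_\delta=L$, $o_*=0$ and $o_l^\pm=\frac12(\xi_l,\pm\xi_l)$. Then $[\ell,\ell']$ is the coset of $(\ell(\xi),\ell'(\xi))$.

We use a finite list of tests, numbered $i=1,\ldots,J$. Test $i$ is \emph{placed on} an integer combination $o$ of the $o_l^\pm$, and it inspects the coset $\cO_i=i\,o_*+o$. Explicitly, $\cO_i$ consists of the points
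\begin{equation}\label{XY}
X=\delta^{b}\,(p-p_i(\delta)),\qquad Y=\delta^{-b}(q-i\delta),\qquad (p,q)\in L,
\end{equation}
where $\delta^Ep_i(\delta)\in i+\delta^{8Nb}\Z[\delta]$. The test function is
\begin{equation}\label{Theta}
\Theta_i(X,Y,\delta)=(X-f_i(Y,\delta))^2-\beta_i(\delta)^2+(\delta^{\rho_i}Y)^{4N}-\theta\, W_i(Y,\delta).
\end{equation}
The \emph{band test of range $\rho$ that forbids} $\beta'<X-f(Y,\delta)<\beta''$ has $f_i=f+(\beta'+\beta'')/2$, $\beta_i=(\beta''-\beta')/2$, $\rho_i=\rho$ and $W_i=0$. Forbidding $\beta'<|X-f|<\beta''$ takes two band tests. The list is as follows.
\begin{itemize}
\item[(T1)] Tests $1$ to $4$ are placed on $0$. In this order, they forbid
\[
\delta^N<X-Y<17,\quad -17<X-Y<-\delta^N,\quad \delta^N<X+Y<12,\quad -12<X+Y<-\delta^N.
\]
The first has range $N+1$, and the others have range $2$.
\item[(T2)] On each $o_l^\pm$, forbid $\delta^3<|X-Y|<10$ and $\delta^3<|X+Y|<10$, with range $2$.
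\item[(T3)] Forbid $\delta^N<|X-f|<\delta$, with range $-1$, in each of these cases:
\[
\begin{array}{c|cccccc}
\mbox{placed on}&o_l^+&o_l^-&o_l^+-o_l^-&[\xi_l,\ell_l],\ l>m&[\ell_F,0]&[\xi_0,\xi_3]\\ \hline
f&Y&-Y&0&Y^2&0&Y/a
\end{array}
\]
\item[(T4)] On $[\xi_l,0]$, $0\leq l\leq m$, forbid $\delta^N<|X-Y-\delta^4Y|<4\delta^4$, with range $3$.
\item[(T5)] On $[\xi_0,0]$, forbid $-\delta<X<6\delta^4$ and $7\delta^4<X<\delta$, with range $-1$.
\item[(T6)] The last test is placed on $[\xi_2,\xi_1]$. It has $f_J=\beta_J=0$, $\rho_J=-1$ and $W_J=Y^2+\delta^9$.
\end{itemize}
The tests (T1) and (T2) enforce the intended situation, (T3) does the arithmetic, and (T6) measures the cost. The tilted bands (T4) are crossed by a whole row of lattice points, and this forces the unknowns to be integers.

Let $\mathcal B$ be the box $|X|,|Y|\leq\delta^{-N-2}$. We say that $\delta$ \emph{passes weakly} if $\Theta_i\geq-\delta^{2N}$ on $\cO_i\cap\mathcal B$ for all $i$. It \emph{passes strongly} if $\Theta_i\geq\delta^{2N}$ on these sets.

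\begin{proposition}\label{prop:lattice}
(a) There is $\delta_0\in(0,1)$ such that, if $0<\delta<\delta_0$ passes weakly, then $F$ has an integer zero $n$ with $n_3=a$, $\theta n_1^2\leq n_2^2$ and $|n|=O(1/\delta)$.

(b) If $(n_1,n_2,a)\in S$ and $\theta n_1^2<n_2^2$, then arbitrarily small $\delta>0$ pass strongly.
\end{proposition}

\pf See Section~\ref{app:lattice}.

\section{Analytic Approximation}\label{sec:analytic}

A fixed lattice point $(p,q)$ comes near a band only while $\delta$ lies in a short interval. We now describe all these intervals by one formula. Put
\[
\sigma=4JE^2+1,\qquad M=2\sigma+2E,\qquad r=8M,\qquad \kappa=(r+1)E+\sigma,\qquad h=\delta^\kappa .
\]
For functions $\cA,\cD,\cW$ of $(1/p,q)$, let
\begin{equation}\label{Phi}
\Phi(p,q)=\left(hp^{r+1}-\cA\right)^2-\cD-\theta|\cW| .
\end{equation}
The words odd and even will refer to a simultaneous change of sign of both variables.

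\begin{proposition}\label{prop:germs}
There are $q_0>0$ and polynomials $\cA,\cD,\cW$ in $1/p$, whose coefficients are power series in $q$ over $\Q$ convergent for $|q|\leq q_0$, with the following properties. All three vanish at $(1/p,q)=(0,0)$. The function $\cA$ is odd and affine in $1/a$, while $\cD$ and $\cW$ are even and independent of $a$. Moreover:

(a) For every $K'>0$ there is $h_0>0$ such that $\delta$ passes weakly whenever $0<h<h_0$ and
\begin{equation}\label{weak}
\Phi(p,q)\geq-K'(1/p+|q|)^M
\end{equation}
holds at all $(p,q)\in L$ with $p>0$, $1/p+|q|\leq1/K'$ and $hp^{r+1}\leq1$.

(b) If $\delta$ passes strongly, then $\Phi(p,q)\geq0$ at all $(p,q)\in L$ with $p>0$ and $|q|\leq q_0$.
\end{proposition}

\pf See Section~\ref{app:germs}.

\section{Realization}\label{sec:real}

Consider the all-pass functions
\[
V(s)=\frac{s-1}{s+1},\qquad Z(s)=V(s)^2e^{-\tau s}.
\]
For $s=j\omega$ with $\omega\geq0$, define $\varphi_0\in(0,\pi]$ by $\omega=\cot(\varphi_0/2)$, and let $\varphi_1=\omega\bmod2\pi$. Then
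\[
V=e^{j\varphi_0},\qquad e^{-s}=e^{-j\varphi_1},\qquad Z=e^{-j\psi},\qquad \psi(\omega)=\tau\omega-2\varphi_0,
\]
with $\psi(0)=-2\pi$ and $\tau\leq\psi'\leq\tau+4$. The transfer function from $u$ to $y$ will be close to $(1-Z)/s$ at high frequencies. For large gains, roots can then cross the imaginary axis only near the frequencies in
\[
\Sigma=\{\omega\geq0:\ \psi(\omega)\in2\pi\Z\}.
\]

These frequencies carry the lattice $L$. For $\omega\in\Sigma$ write $\omega=2\pi\mu_2+\varphi_1$ and $\psi(\omega)=2\pi(\mu_1+\mu_2)$ with integers $\mu_1,\mu_2$. The point of $L$ with these indices is
\begin{equation}\label{chart}
p=2\sqrt2\cot(\varphi_0/2)-2\varphi_0+(1-\sqrt2)\varphi_1,\qquad q=\tau\varphi_1-2\varphi_0 .
\end{equation}
The map $(\varphi_0,\varphi_1)\mapsto(1/p,q)$ is an odd analytic diffeomorphism near the origin, with Taylor coefficients in $\K$. Every point of $L$ with large $p>0$ and small $q$ arises from small $(\varphi_0,\varphi_1)$, as one sees by solving $\psi(\omega)=2\pi(\mu_1+\mu_2)$ for $\omega$. Finally, let
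\[
\mu=(1+\omega^2)^{-1/2}=\sin(\varphi_0/2),\qquad \Gamma=\omega\mu^{-r}p^{-r-1},\qquad \Delta=(2-\cos\varphi_0-\cos\varphi_1)^{M/2}.
\]
Near the origin, $\Gamma$ is a positive, even, analytic function of $(\varphi_0,\varphi_1)$ with Taylor coefficients in $\K$, and $\Delta\asymp(1/p+|q|)^M$. At all frequencies $\Delta\geq\mu^M\geq\mu^r$.

\begin{construction}\label{con}
Data: positive rational numbers $K$, $\epsilon\leq1$ and $\eta$.
{\em
\begin{enumerate}
\item Expand $\Gamma\cA$, $\Gamma^2\cD$ and $\Gamma^2\cW$ in powers of $\sin\varphi_0$ and $\sin\varphi_1$. Keep the terms of total degree less than $M$, and call the results $\tilde A$, $\tilde D_0$ and $\tilde W$. Put $\tilde D=\tilde D_0-K\Delta$.
\item By parity, $j\tilde A$, $\tilde D$ and $\tilde W$ are Laurent polynomials over $\K$ in $V$ and $e^{-s}$, with exponents between $-M$ and $M$. Regard them as functions of $s$ and put
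\begin{gather*}
U=Z^M\,\frac{e^{-r\tau s/4}}{(1+s)^{r}},\qquad Q=s-\frac{\eta}{(1+s)^{4r}},\qquad R=\frac{\epsilon^2}{2}\tilde WU^2,\\
P=(1-Z)(1-\epsilon\, j\tilde A\,U)+\frac{\epsilon^2}{2}(\tilde A^2-\tilde D)U^2 .
\end{gather*}
\item Realize the relations $Qv=u$, $y=Pv+w$, $z=Rv$ in the form (\ref{plant}).
\end{enumerate}}
\end{construction}

The factor $Z^M$ removes the negative exponents without changing values on $\Sigma$. This device is familiar from interpolation on peak sets of the polydisc \cite{rudin}. On the imaginary axis we have $U=\mu^rZ^{M+r/4}$. Also $P(0)=2^{M/2-1}K\epsilon^2>0$.

Step 3 is carried out as follows. Since $V=1-2/(1+s)$, the functions $P-(1-Z)$ and $R$ are $\K$-linear combinations of
\begin{equation}\label{monomials}
e^{-(l_1+l_2\sqrt2)s}(1+s)^{-l},\qquad l_1,l_2\geq0,\quad l_1+l_2\leq l .
\end{equation}
Indeed, the terms containing $U$ once have $l\geq r$ and $l_1+l_2\leq3M+2+r/2$. Those containing $U^2$ have $l\geq2r$ and $l_1+l_2\leq6M+r$. Take as states the signals obtained by applying the filters (\ref{monomials}) to $v$, for all $l$ up to a sufficiently large bound. The state with $l=0$ obeys $sv=u+\eta(1+s)^{-4r}v$. Every other state comes from a state with index $l-1$ through the lag $1/(1+s)$ and a delay $0$, $1$ or $\sqrt2$. The remaining part of $y$ is $v(t)-(V^2v)(t-\tau)$, which determines $C_1$.

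Only $C_0$ depends on $a$, and it is a polynomial of degree at most two in $1/a$. Eliminating the triangular cascade of lags shows that the closed-loop characteristic determinant is $Q+kP$ times a power of $1+s$, and that
\begin{equation}\label{Gk}
G_k=-kR/(Q+kP).
\end{equation}

\begin{proposition}\label{prop:plant}
There are $K$, $\epsilon$ and $K'$ such that the following holds for all $\eta>0$, $a\in\N$ and $\theta\in[0,2]$.

(a) Every stabilizing gain satisfies $k>\eta/P(0)$. If also $\theta\|G_k\|_{\Hi}<1$, then (\ref{weak}) holds with $h=1/(\epsilon k)$ at all the lattice points specified there.

(b) Let $0<h\leq\min(1,\epsilon^2/\eta)$, and let $\Phi\geq0$ at all $(p,q)\in L$ with $p>0$ and $|q|\leq q_0$. Then $k=1/(\epsilon h)$ is stabilizing and $\theta\|G_k\|_{\Hi}\leq1$.
\end{proposition}

\pf See Section~\ref{app:plant}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.\ }
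Take $K,\epsilon,K'$ from Proposition~\ref{prop:plant} and the corresponding $h_0$ from Proposition~\ref{prop:germs}. Choose $\eta$ so large that $P(0)/(\epsilon\eta)<\min(h_0,\delta_0^\kappa)$.

Let $k$ be stabilizing and $\theta\|G_k\|_{\Hi}<1$. Parts (a) of Propositions~\ref{prop:plant}, \ref{prop:germs} and~\ref{prop:lattice}, applied in turn, give $(n_1,n_2,a)\in S$ with $\theta n_1^2\leq n_2^2$. The choice $\theta=0$ shows that such triples exist. Let $\gamma_S\geq1$ be the infimum in the theorem. If $\|G_k\|_{\Hi}<\gamma_S$, we could take $\max(\frac12,\|G_k\|_{\Hi})<1/\theta<\gamma_S$ and obtain $(n_1/n_2)^2<\gamma_S$. Hence $\|G_k\|_{\Hi}\geq\gamma_S$.

Conversely, let $(n_1,n_2,a)\in S$ and $0<\theta<(n_2/n_1)^2$. Parts (b) of the three propositions, in the reverse order, give a stabilizing gain with $\|G_k\|_{\Hi}\leq1/\theta$. \epf

\begin{remark}
The numbers $K,\epsilon,\eta$ do not depend on $a$. The map from $a$ to the plant is therefore computable, although we give no numerical values for them.
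\end{remark}

\begin{remark}
A stabilizing gain $k$ yields a zero of $F$ of size $O(1/\delta)=O(k)$. In the first family of Corollary~\ref{cor:undec}, no computable function of $a$ can therefore bound the gain needed by the stabilizable plants.
\end{remark}

\section{Example}\label{sec:ex}

Let $\mathcal K\subset\N$ be the halting set and, following Specker \cite{specker}, put
\[
\gamma=2-\sum_{l\in\mathcal K}4^{-l}.
\]
Enumerating $\mathcal K$ gives rationals that decrease to $\gamma$. By Corollary~\ref{cor:values}, one plant (\ref{plant}) has $\gamma^*=\gamma$.

For this plant the norm can be evaluated to any accuracy at each rational stabilizing gain, and an exhaustive search produces upper bounds that converge to $\gamma^*$. However, no computable sequence of lower bounds converges to $\gamma^*$. Otherwise we could compute the base-four digits of $2-\gamma$, which are all $0$ or $1$, and so decide $\mathcal K$. The search thus has no computable stopping rule that is valid for every tolerance.

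\section{Conclusion}\label{sec:conc}

For retarded systems with incommensurate delays, evaluating the $\Hi$ norm is computable, while minimizing it over a single unrestricted gain is not. Even the existence of a stabilizing proportional controller is undecidable, and every positive upper semicomputable number is an optimal norm.

The plants constructed here have very large dimension and need very large gains, and their performance output has no direct term in $u$. The results do not cover gains confined to a prescribed interval. The proof relies on incommensurate delays, and it leaves open the problem with one gain and commensurate delays.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:lattice}}\label{app:lattice}

Throughout, $\delta$ is small, so every band test has $\delta^4\leq\beta_i\leq9$.

\medskip
\noindent\textbf{Part (a).}
Consider a band test and a point of $\cO_i\cap\mathcal B$ with $|Y|\leq\delta^{1-\rho_i}$. Then $(X-f_i)^2\geq\beta_i^2-2\delta^{2N}$, so $|X-f_i|\geq\beta_i-\delta^N$. In other words, for $|Y|\leq\delta^{1-\rho_i}$ the coset avoids the forbidden band, narrowed by $\delta^N$ on each side. All points used below lie in $\mathcal B$.

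\emph{Step 1: the lattice is aligned.}
The region $|X-Y|\leq16$, $|Y|\leq7$ has area $4\cdot112$. By (L1) and Minkowski's convex body theorem \cite{cassels}, it contains a nonzero point $(X_1,Y_1)$ of $L_\delta$. By (L3), $\cO_1$ has a point of size $O(1)$.

Suppose $X_1\neq Y_1$. The narrowed band of test $1$ has width greater than $16$ in $X-Y$. Adding a suitable multiple of $(X_1,Y_1)$ to that point gives a point of $\cO_1$ in the band with $|Y|=O(1/|X_1-Y_1|)$. This point must have $|Y|>\delta^{-N}$. So in all cases $X_1-Y_1=O(\delta^N)$.

It follows that $-1<X_1Y_1<50$. By (L2), $(X_1,Y_1)=\pm2\pi(1/\lambda,\lambda)$ with $\lambda=\delta^{-b}\alpha^{-l}$ for some $l\in\Z$. Hence
\[
L_\delta=g_\lambda L,\qquad \lambda=1+O(\delta^N).
\]
Write $\approx$ for equality up to $O(\delta^{N-1})$. The map $g_\lambda^{-1}$ moves points of size $O(1/\delta)$ by $O(\delta^{N-1})$, and only such points are used from now on. We may thus treat all cosets as cosets of $L$, at the cost of errors of this order.

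\emph{Step 2: $o_*\approx0$.}
Let $t_\pm$ be the value of $X\pm Y$ on $o_*$, taken modulo $\Pi_\pm$. Up to $\approx$, tests $1$ and $2$ give $t_-\in[-0.8,0]$ and $2t_-\in[0,0.8]$ modulo $\Pi_-$. Hence $t_-\approx0$. Tests $3$ and $4$ give $3t_+\in[-0.6,0]$ and $4t_+\in[0,0.6]$ modulo $\Pi_+$. Subtracting, $t_+\in[0,1.2]$, and then the condition on $3t_+$ gives $t_+\approx0$. By (L1), $o_*\approx0$. The term $i\,o_*$ can now be ignored in all other tests.

\emph{Step 3: the variables.}
Since $\Pi_\pm/2<10$, the tests (T2) give each $o_l^\pm$ a representative of size $O(\delta^3)$. The corresponding representatives of the cosets in (T3) have $|Y|\leq\delta^2$ and $X-f=O(\delta^3)$. Therefore they satisfy $X\approx f$.

The first three columns of (T3) give numbers $\xi_l=O(\delta^3)$ with $o_l^\pm\approx\frac12(\xi_l,\pm\xi_l)$. Thus $[\ell,\ell']\approx(\ell(\xi),\ell'(\xi))$, and the other columns give
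\begin{equation}\label{relations}
\xi_l\approx\ell_l(\xi)^2\ \ (l>m),\qquad \ell_F(\xi)\approx0,\qquad \xi_0\approx\xi_3/a .
\end{equation}

\emph{Step 4: integrality.}
For $l\leq m$, let $n_l=O(1/\delta)$ be an integer nearest to $\xi_l/(2\pi\delta^4)$. The coset $[\xi_l,0]$ contains a point $\approx(\xi_l+2\pi n_l,\,2\pi n_l)$. At this point
\[
X-Y-\delta^4Y\approx\xi_l-2\pi\delta^4n_l,
\]
and the right side has modulus at most $\pi\delta^4$. By (T4), $\xi_l\approx2\pi\delta^4n_l$. By (T5), $n_0=1$.

Now (\ref{circuit}) and (\ref{relations}) give $(2\pi\delta^4)^dF(n_1,\ldots,n_m)\approx0$. Since $N-1>4d$, the integer $F(n)$ is zero. The last relation in (\ref{relations}) gives $n_3/a=1+O(\delta^{N-5})$. Hence $a=O(1/\delta)$ and $n_3-a=O(\delta^{N-6})$, so $n_3=a$.

\emph{Step 5: the cost.}
Test (T6), at the point $\approx(\xi_2,\xi_1)$, gives
\[
n_2^2\geq\theta n_1^2+\frac{\theta\delta}{4\pi^2}-O(\delta^{N-9}).
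\]
Suppose $\theta n_1^2>n_2^2$. As $n_2\geq1$, we get $1/\theta=O(\delta^{-2})$. Since $N-9>3$, this contradicts the last inequality.

\medskip
\noindent\textbf{Part (b).}
Here constants may depend on $\theta$ and on a fixed zero $n$ of $F$ that extends $(n_1,n_2,a)$. Put $n_0=1$. Let $T_0$ be large, with $T_0^b$ an integer power of $\alpha$. Set $\xi_l=2\pi T_0^{-4}n_l$ for $l\leq m$, and define the other $\xi_l$ by (\ref{circuit}). Assign the target $\bar o=\frac12(\xi_l,\pm\xi_l)$ to $v_l^\pm$ and the target $\bar o=0$ to $v_*$. We find $T=1/\delta$ in $[T_0,T_0+T_0^{-2b}]$ such that each of these vectors satisfies
\begin{equation}\label{targets}
g_{T_0^b}\,v+\bar o\in L+O(T_0^{-b}).
\end{equation}

On this interval the second coordinate of the left side is constant up to $O(T_0^{-b})$. The first coordinate is $T^{E'}T_0^{-b}$ plus a constant, where $E'$ is the exponent in $v$. We treat the vectors in order of increasing exponent. Let $E''$ be the previous exponent, or $0$ at the start, so that $E'\geq E''+6b$.

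Suppose the earlier conditions hold on a subinterval of length $T_0^{-E''-2b}$. On its left half, the first coordinate increases by at least $\frac12T_0^{3b-1}$. Apply (L3) to a rectangle of this width and of height $T_0^{-b}$. It gives a value of $T$ in the left half at which (\ref{targets}) holds. The condition persists on the adjacent interval of length $T_0^{-E'-2b}$ to the right. This completes the induction.

We have $(T/T_0)^b=1+O(\delta^{2b})$. So every point of $\cO_i\cap\mathcal B$ is within $O(\delta^{3N})$ of the intended coset of $L$, and $\xi_l=2\pi\delta^4n_l+O(\delta^{3N})$ for $l\leq m$. If $|Y|\geq2\delta^{-\rho_i}$, the third term of (\ref{Theta}) makes $\Theta_i\geq1$. At the remaining points the following holds, up to $O(\delta^{3N})$.
\begin{itemize}
\item In (T1), $X\pm Y\in\Pi_\pm\Z$. In (T2), $X\pm Y\in\Pi_\pm\Z+O(\delta^4)$.
\item In (T4), $X-Y-\delta^4Y$ lies in $2\pi\delta^4\Z$ or has modulus at least $17$.
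\item In (T3), (T5) and (T6), all points except the small representative have $|X|\geq1$. The small representative satisfies $X=f$ in (T3), $X=2\pi\delta^4$ in (T5), and $(X,Y)=2\pi\delta^4(n_2,n_1)$ in (T6).
\end{itemize}
In every band test it follows that $|X-f_i|\geq\beta_i+\delta^N/2$, so $\Theta_i\geq\delta^{N+4}$. In (T6), $\Theta_J$ is at least a positive constant times $\delta^8$. Thus $\delta$ passes strongly. \epf

\subsection{Proof of Proposition \ref{prop:germs}}\label{app:germs}

\emph{Step 1: one test.}
Use the coordinates $q$ and $\zeta=1/(pq^E)$. Along the curve $(p_i(\delta),i\delta)$, as $\delta\to0$, the coordinate $\zeta$ tends to $\zeta_i=i^{-E-1}$. These limits are distinct.

Define $\hat\delta$ by $p_i(\hat\delta)=p$, that is, by $\zeta q^Ep_i(\hat\delta)=1$. At $q=0$ this equation reads $i\zeta(\hat\delta/q)^{-E}=1$. By the implicit function theorem, $\hat\delta/q$ is analytic near $(q,\zeta)=(0,\zeta_i)$, with value $1/i$ there and rational Taylor coefficients. Put
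\begin{gather*}
\Xi=\hat\delta^\kappa p^{r+1}=q^\sigma(\hat\delta/q)^\kappa\zeta^{-r-1},\qquad \Lambda=\frac{\kappa}{iE}\,\hat\delta^{E-b},\\
\hat X=\frac{(\delta/\hat\delta)^\kappa-1}{\Lambda},\qquad \hat Y=\hat\delta^{-b}(q-i\hat\delta).
\end{gather*}
Only $\hat X$ depends on $\delta$, and $hp^{r+1}=\Xi(1+\Lambda\hat X)$. Define
\begin{align*}
\cA_i&=\Xi\,\big(1+\Lambda f_i(\hat Y,\hat\delta)\big),\\
\cD_i&=\Xi^2\Lambda^2\big(\beta_i(\hat\delta)^2-(\hat\delta^{\rho_i}\hat Y)^{4N}\big),\\
\cW_i&=\Xi^2\Lambda^2\,W_i(\hat Y,\hat\delta).
\end{align*}
Then
\begin{equation}\label{identity}
(hp^{r+1}-\cA_i)^2-\cD_i-\theta\cW_i=\Xi^2\Lambda^2\,\Theta_i(\hat X,\hat Y,\hat\delta),\qquad |\Xi\Lambda|\asymp|q|^{\sigma+E-b}.
\end{equation}

The function $q^{b-1}\hat Y$ is analytic, $f_i$ has degree at most two in $Y$, $\rho_i\geq-1$, and $E\geq8Nb$. Hence
\[
\cA_i=q^\sigma\mathsf a_i,\qquad \cD_i=q^{2\sigma}\mathsf d_i,\qquad \cW_i=q^{2\sigma}\mathsf w_i,
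\]
with $\mathsf a_i,\mathsf d_i,\mathsf w_i$ analytic near $(0,\zeta_i)$. The functions $\mathsf d_i$ and $\mathsf w_i$ are divisible by $q$, and $\mathsf a_i(0,\zeta_i)=i^{-\kappa}\zeta_i^{-r-1}>0$.

\emph{Step 2: comparison with (\ref{XY}).}
Let $\hat\delta>0$ be small. Suppose either that $(X,Y)\in\mathcal B$ and $\delta\asymp\hat\delta$, or that $|\hat X|,|\hat Y|\leq\hat\delta^{-N-2}$. Then
\[
\delta/\hat\delta-1=O(\delta^{E-b-N-2}).
\]
In the first case this follows from the mean value theorem applied to $X=\delta^b(p_i(\hat\delta)-p_i(\delta))$. In the second it follows from the definition of $\hat X$.

Consequently, $X$ and $\hat X$ both equal $iE\hat\delta^{b-E}(\delta/\hat\delta-1)(1+O(\delta^{8Nb}))$. Also $Y-\hat Y=O(\delta^{E-2b-N-2})$. So the triples $(X,Y,\log\delta)$ and $(\hat X,\hat Y,\log\hat\delta)$ differ by $O(\delta^{8Nb-N-2})$. Between them, the gradient of $\Theta_i$ in these variables is $O(\delta^{-4N(N+3)})$. Since $b=3N$, we obtain
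\begin{equation}\label{compare}
\Theta_i(\hat X+O(\delta^E),\hat Y,\hat\delta)=\Theta_i(X,Y,\delta)+O(\delta^{6N}).
\end{equation}

\emph{Step 3: merging the tests.}
Let $\Omega(\zeta)=\prod_{i=1}^J(\zeta^2-\zeta_i^2)^{2E}$, of degree $4JE$. By Hermite interpolation in $\zeta$, there is a unique polynomial $\mathsf a(q,\zeta)$ in $\zeta$ of degree less than $4JE$ such that, for all $i$,
\[
\mathsf a\equiv\mathsf a_i(q,\zeta)\bmod(\zeta-\zeta_i)^{2E},\qquad
\mathsf a\equiv\mathsf a_i(-q,-\zeta)\bmod(\zeta+\zeta_i)^{2E}.
\]
Define $\mathsf d$ and $\mathsf w$ in the same way. The coefficients are convergent power series in $q$ over $\Q$. By uniqueness all three functions are even, and $\mathsf d,\mathsf w$ are divisible by $q$. Set
\[
\cA=q^\sigma\mathsf a,\qquad \cD=q^{2\sigma}(\mathsf d-\Omega),\qquad \cW=q^{2\sigma}\mathsf w .
\]
Because $\sigma>E\deg\Omega$, these are polynomials in $1/p$ with coefficients analytic in $q$, and they vanish at the origin. They have the stated parities because $E$ is even and $\sigma$ is odd. The parameter $a$ enters only through one $f_i$.

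Where $\zeta=\zeta_i+O(q)$ and $q>0$, the interpolation errors are $O(q^{2E})$. Therefore
\begin{equation}\label{interp}
\frac{\cA-\cA_i}{\Xi\Lambda}=O(q^E),\qquad \frac{\cD-\cD_i}{\Xi^2\Lambda^2}=O(q^{6N}),\qquad \frac{\cW-\cW_i}{\Xi^2\Lambda^2}=O(q^{6N}).
\end{equation}

\emph{Step 4: proof of (a).}
Let $(p,q)\in L$ give a point $(X,Y)\in\cO_i\cap\mathcal B$. By (\ref{XY}),
\[
q=i\delta(1+O(\delta)),\qquad p=i\delta^{-E}(1+O(\delta)).
\]
Hence $\zeta=\zeta_i+O(\delta)$, $\hat\delta\asymp\delta$, $\cW_i\geq0$ and $hp^{r+1}=O(\delta^\sigma)$. For small $h$, inequality (\ref{weak}) applies at this point. Divide it by $\Xi^2\Lambda^2\asymp\delta^{M-6N}$ and use (\ref{identity}), (\ref{interp}) and (\ref{compare}). The result is $\Theta_i(X,Y,\delta)\geq-O((1+K')\delta^{6N})$, which is at least $-\delta^{2N}$ for small $h$.

\emph{Step 5: proof of (b).}
Suppose $\Phi<0$ at $(p,q)\in L$ with $p>0$ and $|q|\leq q_0$. By (L2), $q\neq0$. We derive a contradiction when $q_0$ is small.

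First, $\cD+\theta|\cW|>0$ gives $\Omega(\zeta)=O(|q|(1+|\zeta|)^{4JE-1})$. Since $\zeta>0$, the point $\zeta$ is as close to some $\zeta_i$ as we wish. There $\mathsf d-\mathsf d_i$ and $\mathsf w-\mathsf w_i$ are $O(|q|\Omega)$, so the term $-\Omega$ absorbs these errors. Thus
\begin{equation}\label{bad}
(hp^{r+1}-\cA)^2<\cD_i+\theta|\cW_i| .
\end{equation}

The right side of (\ref{bad}) is $O(|q|^{2\sigma+1})$. If $q<0$, then $\cA<0$ and $|\cA|\asymp|q|^\sigma$, so (\ref{bad}) is impossible. Hence $q>0$, $\hat\delta>0$ and $\cW_i\geq0$.

Positivity of the right side now gives $|\hat Y|\leq2\hat\delta^{-\rho_i}\leq2\hat\delta^{-N-1}$. Thus $q=i\hat\delta(1+O(\hat\delta))$ and $\zeta=\zeta_i+O(q)$. By (\ref{identity}), (\ref{interp}) and (\ref{bad}),
\[
\Theta_i(\hat X+O(q^E),\hat Y,\hat\delta)<0 .
\]
This forces $\hat X=f_i(\hat Y,\hat\delta)+O(1)=O(\hat\delta^{-N-1})$. By Step 2, $\delta\asymp q$, $(X,Y)\in\cO_i\cap\mathcal B$ and $\Theta_i(X,Y,\delta)\leq O(\delta^{6N})$. So $\delta$ does not pass strongly. \epf

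\subsection{Proof of Proposition \ref{prop:plant}}\label{app:plant}

\emph{Step 1: choice of $K$.}
For $\omega\in\Sigma$ put
\[
\tilde\Phi(\omega)=(h\omega\mu^{-r}-\tilde A)^2-\tilde D-\theta|\tilde W| .
\]
Fix a small neighborhood $\mathcal V$ of $(\varphi_0,\varphi_1)=(0,0)$ on which (\ref{chart}) is a chart and $|q|\leq q_0$. In $\mathcal V$ we have $h\omega\mu^{-r}=\Gamma hp^{r+1}$, and the truncation errors in Construction~\ref{con} are $O(\Delta)$. Hence, if $hp^{r+1}\leq1$,
\begin{equation}\label{twoPhi}
\tilde\Phi=\Gamma^2\Phi+K\Delta+O(\Delta),
\end{equation}
with a constant independent of $K$.

If $hp^{r+1}>1$ in $\mathcal V$, then $\tilde\Phi\geq K\Delta$, because $\tilde A,\tilde D_0,\tilde W$ are small there. Outside $\mathcal V$, the function $\Delta$ is bounded below by a positive constant, while $\tilde D_0$ and $\tilde W$ are bounded. We can therefore fix $K$ so large that the hypothesis of (b) implies
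\begin{equation}\label{margin}
\tilde\Phi(\omega)\geq\Delta\geq\mu^r\qquad\mbox{for all }\omega\in\Sigma .
\end{equation}
From now on constants may depend on $K$, but not on $h$ or $\eta$.

\emph{Step 2: expansion near $\Sigma$.}
For complex $\vartheta$ with $|\vartheta|\leq\theta$, let
\[
\chi_\vartheta=P+\epsilon hQ+\vartheta R .
\]
By (\ref{Gk}), $G_k=-R/\chi_0$ for $k=1/(\epsilon h)$. Given $\omega\geq0$, choose $\omega_*\in\Sigma$ such that $\phi=\psi(\omega)-\psi(\omega_*)$ lies in $[-\pi,\pi]$. Put $\nu=\epsilon\mu(\omega_*)^r$. Then $|\omega-\omega_*|\leq|\phi|$ and $\mu(\omega)\asymp\mu(\omega_*)$.

Suppose that $\phi=O(\nu)$ and $\epsilon h\eta\mu^{4r}=O(\nu^3)$. At $s=j\omega$ we have
\[
1-Z=j\phi+\tfrac12\phi^2+O(\nu^3),\qquad \epsilon U=\nu+O(\nu^2).
\]
The functions $\tilde A,\tilde D,\tilde W$ differ by $O(\nu)$ from their real values at $\omega_*$. Using those values,
\begin{equation}\label{expand}
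\chi_\vartheta(j\omega)=j(\phi+\epsilon h\omega)+\tfrac12\left[(\phi+\nu\tilde A)^2-\nu^2\tilde D+\vartheta\nu^2\tilde W\right]+O(\nu^3).
\end{equation}

\emph{Step 3: choice of $\epsilon$ and proof of (b).}
In this step constants do not depend on $\epsilon$. The hypothesis gives $\epsilon h\eta\leq\epsilon^3$. Suppose that $\chi_\vartheta(j\omega)\in(-\infty,0]$ for some $\omega\geq0$. Taking real parts in the definition of $\chi_\vartheta$ gives
\[
1-\cos\phi\leq O(\nu|\phi|+\nu^2).
\]
Hence $\phi=O(\nu)$, and (\ref{expand}) applies. Its imaginary part gives $\phi=-\epsilon h\omega+O(\nu^2)$.

This implies $\epsilon h=O(\nu)$ when $\omega\geq1$. The same bound holds when $\omega\leq1$, because then $\nu\asymp\epsilon$ and $h\leq1$. Consequently $\phi=-\epsilon h\omega_*+O(\nu^2)$. The real part of (\ref{expand}) now yields
\[
\tilde\Phi(\omega_*)\leq O(\nu)=O(\epsilon)\,\mu(\omega_*)^r .
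\]
Fix $\epsilon$ so small that this contradicts (\ref{margin}). By conjugation, $\chi_\vartheta(j\omega)\notin(-\infty,0]$ for all real $\omega$ and all $|\vartheta|\leq\theta$.

In the closed right half-plane, $\chi_0(s)-\epsilon hs$ is analytic and bounded. For $t\geq0$, the function $\chi_0+t$ has no imaginary zero. Its zeros in the right half-plane stay in a bounded set, and there are none for large $t$. By the argument principle, $\chi_0$ has none either, so $k$ is stabilizing. Since $\chi_0+\vartheta R\neq0$ on the imaginary axis for all $|\vartheta|\leq\theta$, we also have $\theta\|G_k\|_{\Hi}\leq1$.

\emph{Step 4: proof of (a).}
Constants may now depend on $\epsilon$. The function $Q+kP$ is real on $[0,\infty)$ and tends to $+\infty$ there. Stability therefore requires $-\eta+kP(0)>0$. This proves the first claim and gives $\epsilon h\eta<P(0)=O(1)$.

Take a lattice point as in (\ref{weak}), with $1/p+|q|$ small, and let $\omega_*\in\Sigma$ be its frequency. Choose $\vartheta=\pm\theta$ so that $\vartheta\tilde W=-\theta|\tilde W|$ at $\omega_*$. Since $\theta\|G_k\|_{\Hi}<1$, the function $\chi_\vartheta=\chi_0(1-\vartheta G_k)$ has no zero with $\Re s\geq0$.

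The condition $hp^{r+1}\leq1$ gives $\epsilon h\omega_*=O(\nu)$, and so $\epsilon h=O(\nu)$. Choose $\omega$ with $\phi=-\epsilon h\omega_*$. By (\ref{expand}),
\[
\chi_\vartheta(j\omega)=O(\nu^2),\qquad \Re\,\chi_\vartheta(j\omega)=\tfrac12\nu^2\tilde\Phi(\omega_*)+O(\nu^3).
\]
In the derivative, all terms other than $1-Z$ contribute $O(\nu)$. Thus $\chi_\vartheta'(j\omega)=\psi'(\omega)+O(\nu)$. Also $\chi_\vartheta''=O(1)$ on the disc $|s-j\omega|\leq\frac12$.

For large $\omega_*$, Rouch\'e's theorem gives a zero
\[
s_0=j\omega-\frac{\chi_\vartheta(j\omega)}{\chi_\vartheta'(j\omega)}+O(\nu^4),\qquad\mbox{so that}\qquad
\Re s_0=-\frac{\nu^2\tilde\Phi(\omega_*)}{2\psi'(\omega)}+O(\nu^3).
\]
As $\Re s_0<0$, we get $\tilde\Phi(\omega_*)\geq-O(\nu)\geq-O(\Delta)$. By (\ref{twoPhi}), $\Phi(p,q)\geq-O(\Delta)$. This is (\ref{weak}) for a sufficiently large $K'$, which does not depend on $a$, $\theta$ or $\eta$. \epf

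\end{document}
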